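# Block Diagonal Representation of Arbitrary Data: A Rank Bound That Is Conditionally Optimal for Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how well a block diagonal representation can be computed when nothing is assumed about the subspaces, the sampling or the noise. Given $n$ points in the unit ball, the benchmark is the least squared error of a self-expression with $k$ diagonal blocks of rank at most $d$. Principal component analysis attains this error with rank $kd$. We show that, for all fixed $\varepsilon,\delta>0$, a deterministic polynomial-time algorithm attains it up to an additive $\delta n$ with $k$ blocks of rank $O(R\,(kd)^\varepsilon)$, where $\ln R\cdot\ln(R/d)=\ln k\cdot\ln d$. For $k=d^\kappa$, the exponent of $d$ falls from $1+\kappa$ to $(1+\sqrt{1+4\kappa})/2$. Under a planted dense subhypergraph hypothesis, we prove that this exponent is optimal for every $\kappa\ge2$. Below it, no polynomial-time algorithm can guarantee to explain 1% of the energy of the data, even when $k$ subspaces of dimension $d$ explain 99%. In terms of $n$ alone, a rank overhead of $n^{1/4+\varepsilon}$ suffices, and the exponent $1/4$ is optimal under the same hypothesis.

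## 1 INTRODUCTION

Collections of images and trajectories are often described well by several low-dimensional subspaces, one for each class. Subspace clustering looks for such a description. A common approach writes the data matrix as $\mathbf X\approx\mathbf X\mathbf Z$ and reads the clusters from the diagonal blocks of $\mathbf Z$. Lu et al. [1] proved that a large family of objectives produces these blocks when the subspaces are independent and there is no noise. For other data, they proposed to pursue the block structure directly. Their model is nonconvex, and their guarantee for its solver concerns stationary points. This leaves open how good a block diagonal representation can actually be found.

**Notations.** The data matrix is $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{D\times n}$, and throughout $\|\mathbf x_i\|\le1$. Here $\|\cdot\|$ is the Euclidean or Frobenius norm. The submatrix with columns indexed by $J$ is $\mathbf X_J$, and $\mathbf 1_J$ is the indicator vector of $J$. For $\mathbf w\ge0$ we write $w(J)=\sum_{i\in J}w_i$ and $|\mathbf w|=\sum_iw_i$. Running times count real arithmetic operations, with cubic cost for a symmetric eigendecomposition.

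The block structure alone does not define a useful problem, since any sufficiently large group of generic points expresses itself exactly. We therefore also bound the rank of the blocks.

**Definition 1.** *A $(k,d)$-representation is a partition of $\{1,\dots,n\}$ into $k$ parts, some possibly empty, together with a matrix $\mathbf Z$ that is block diagonal for this partition and whose blocks have rank at most $d$. Put*
$$\mathrm{OPT}_{k,d}(\mathbf X)=\min\{\|\mathbf X-\mathbf X\mathbf Z\|^2:\ \mathbf Z\text{ is a }(k,d)\text{-representation}\}.\tag{1}$$

This is the classical $k$-subspaces objective [6]:
$$\mathrm{OPT}_{k,d}(\mathbf X)=\min_{\dim\mathcal S_j\le d}\ \sum_{i=1}^n\min_{j\le k}\operatorname{dist}^2(\mathbf x_i,\mathcal S_j).\tag{2}$$
Indeed, given $\mathbf Z$, take $\mathcal S_j$ to be the range of $\mathbf X_j\mathbf Z_j$, where $\mathbf X_j$ holds the points of the $j$-th part. Given the subspaces, assign each point to a nearest one and let $\mathbf Z_j$ project onto the leading $d$ right singular vectors of $\mathbf X_j$. Neither conversion increases the error.

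### 1.1 Related Work

Most guarantees for subspace clustering assume a data model. The sparse, low-rank and least squares methods [2], [3], [4] have block diagonal solutions on independent subspaces, and [1] unifies these results. Dependent subspaces are handled under conditions on angles and sampling [2], [7], [8], or under nondegeneracy conditions on polynomial lifts [9]. The block structure is imposed directly by a constraint in [5] and by a regularizer in [1].

For arbitrary data, it is NP-hard to decide whether (2) is zero [10]. Approximation schemes exist [11], but their running time is exponential in $k$ and $d$. Recovering a single subspace among outliers is tractable above an inlier fraction of $d/D$ under a general position condition [12], and below it for smoothed data [13].

When $k$ and $d$ are both large, a natural relaxation is to keep $k$ blocks and allow a larger rank. The leading $kd$ principal components have error at most $\mathrm{OPT}_{k,d}$. So does any balanced partition with $\mathbf Z=\mathbf I$. The better of the two has rank $O(\sqrt n\,d)$. For noise-free data, submodular load balancing [14] applied to the rank function gives $O(\sqrt{n/\ln n}\,d)$. We know of no earlier polynomial-time guarantee for (1) that improves on these bounds by a polynomial factor.

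The closest work in technique is the log-density method of Bhaskara et al. [15], and its use by Chlamtáč, Dinitz and Makarychev [16] to approximate Minimum $k$-Union on $n$ sets within $n^{1/4+\varepsilon}$. In our language, those algorithms choose among coordinate subspaces of a known basis. They guess coordinates and follow incidences between coordinates and points. General data offer neither a preferred basis nor exact incidences.

### 1.2 Contributions

We consider two questions.

1. What block rank allows an efficient algorithm to compete with (1) on every data set?
2. Is that rank a limitation of the algorithm or of the problem?

Let $R(k,d)\ge d$ be the solution of
$$\ln R\cdot\ln\frac Rd=\ln k\cdot\ln d.\tag{3}$$
Then $R\le kd$ and $R\le d\,e^{\sqrt{\ln k\ln d}}$, and
$$R(d^\kappa,d)=d^{\varphi(\kappa)},\qquad\varphi(\kappa)=\frac{1+\sqrt{1+4\kappa}}2.$$

Our contributions are as follows.

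1. We show that every sufficiently large set of points near a subspace contains a *self-expressive core* (Theorem 1). Its properties replace the incidences used in [15], [16].
2. For fixed $\varepsilon,\delta>0$, we give a polynomial-time algorithm with error at most $\mathrm{OPT}_{k,d}+\delta n$ and $k$ blocks of rank $O(R(k,d)(kd)^\varepsilon)$ (Theorem 3).
3. Assuming that a planted dense subhypergraph is hard to detect, we prove that $\varphi(\kappa)$ is the best possible exponent for every $\kappa\ge2$ (Theorem 4).

TABLE 1: Block ranks for additive error $\delta n$, omitting arbitrarily small changes in the exponents.

| | $k=d$ | $k=d^2$ | $k=d^3$ | $k=d^6$ | any $k$ |
|---|---|---|---|---|---|
| PCA or balanced partition | $d^2$ | $d^3$ | $d^4$ | $d^7$ | $n^{1/2}d$ |
| This paper | $d^{1.618\ldots}$ | $d^2$ | $d^{2.302\ldots}$ | $d^3$ | $n^{1/4}d$ |
| Matching conditional lower bound | open | yes | yes | yes | yes |

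## 2 THEORY OF SELF-EXPRESSIVE CORES

In this section we derive two properties of points that lie near a subspace. Both continue to hold after an orthogonal projection, provided that enough of each point remains. We use $s\ge0$ for the squared noise level and $\eta\in(0,1]$ for a tolerance.

For $\lambda>0$, the least squares regression model [4] expresses $\mathbf x$ by the points in $J$ at cost
$$c_J(\mathbf x)=\min_{\mathbf z}\ \|\mathbf x-\mathbf X_J\mathbf z\|^2+\lambda\|\mathbf z\|^2=\mathbf x^\top\mathbf M_J^{-1}\mathbf x,\qquad\mathbf M_J=\mathbf I+\lambda^{-1}\mathbf X_J\mathbf X_J^\top.$$

**Definition 2. (Self-expressive core)** *A nonempty set $J$ is a $(\lambda,a)$-core if $c_J(\mathbf x_i)\le a$ for every $i\in J$.*

**Theorem 1.** *Let $t>0$, and let $J_0$ index at least $t$ points within squared distance $s$ of a subspace $\mathcal S$ of dimension at most $d$. Then $J_0$ contains a $(\lambda,s+\eta)$-core with $\lambda=\eta^2t/d$.*

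*Proof.* Put $m=|J_0|$, $z=m/(\lambda d)\ge\eta^{-2}$ and $f(J)=\ln\det\mathbf M_J$. The determinant of a positive definite matrix is at most the product of the determinants of its compressions to $\mathcal S$ and $\mathcal S^\perp$. The two compressions of $\mathbf X_{J_0}\mathbf X_{J_0}^\top$ have traces at most $m$ and $sm$. Hence
$$f(J_0)\le d\ln(1+z)+\frac{sm}\lambda\le\frac{(s+\eta)m}\lambda,\tag{4}$$
where we used $\ln(1+z)\le\sqrt z\le\eta z$.

Start from $J=J_0$, and repeatedly delete an index $i$ with $c_J(\mathbf x_i)>s+\eta$. By the matrix determinant lemma, each deletion lowers $f$ by
$$-\ln\bigl(1-c_J(\mathbf x_i)/\lambda\bigr)>(s+\eta)/\lambda.$$
Since $f(\emptyset)=0$, deleting all $m$ indices would contradict (4). So the process stops at a core. $\square$

The first property says that what remains of a core point after projection is still correlated with the core.

**Proposition 1.** *Let $J$ be a $(\lambda,s+\eta)$-core and $i\in J$. Let $\mathbf y$ be the orthogonal projection of $\mathbf x_i$ onto any subspace. If $\|\mathbf y\|^2>s+2\eta$, then $\|\mathbf X_J^\top\mathbf y\|^2\ge\eta\lambda$.*

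*Proof.* By the Cauchy–Schwarz inequality,
$$\|\mathbf y\|^4=\langle\mathbf x_i,\mathbf y\rangle^2\le(\mathbf x_i^\top\mathbf M_J^{-1}\mathbf x_i)(\mathbf y^\top\mathbf M_J\mathbf y)\le(s+\eta)\bigl(\|\mathbf y\|^2+\lambda^{-1}\|\mathbf X_J^\top\mathbf y\|^2\bigr).$$
Thus $\lambda^{-1}\|\mathbf X_J^\top\mathbf y\|^2\ge\frac{\|\mathbf y\|^2}{s+\eta}(\|\mathbf y\|^2-s-\eta)\ge\eta$. $\square$

The second property says that points near a common subspace cannot all be nearly orthogonal.

**Proposition 2.** *Let $\mathbf y_i$, $i\in F$, lie within squared distance $s$ of a subspace of dimension at most $d$, and suppose that $\|\mathbf y_i\|^2>s+2\eta$. For any weights $\mathbf w\ge0$ with $w(F)>0$, some $a\in F$ satisfies*
$$\sum_{j\in F}w_j\langle\mathbf y_a,\mathbf y_j\rangle^2\ge\frac{4\eta^2}d\,w(F).$$

*Proof.* Let $\boldsymbol\Pi$ project onto the subspace, and put $\mathbf G=\sum_{i\in F}w_i\mathbf y_i\mathbf y_i^\top$. Since $\|\boldsymbol\Pi\mathbf y_i\|^2\ge2\eta$,
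$$\sum_{a,j\in F}w_aw_j\langle\mathbf y_a,\mathbf y_j\rangle^2=\|\mathbf G\|^2\ge\|\boldsymbol\Pi\mathbf G\boldsymbol\Pi\|^2\ge\frac{\operatorname{Tr}(\boldsymbol\Pi\mathbf G)^2}d\ge\frac{4\eta^2w(F)^2}d.$$
Now average over $a$ with weights $w_a/w(F)$. $\square$

We make two remarks.

1. Theorem 1 is an analogue of the fact that a dense graph contains a subgraph of large minimum degree. The log-determinant potential is a standard tool for ridge leverage scores, see e.g. [18].
2. The core appears only in the analysis. The algorithm never identifies it.

## 3 SUBSPACE CLUSTERING OF ARBITRARY DATA

We first look for one subspace of dimension $O(r)$ that fits $t$ points, and then repeat the search to obtain all the blocks. Fix real parameters $t>0$, $r\ge2$ and $K\ge2$ with $n\le Kt$. Put
$$\gamma=t/r,\qquad L=\lceil\log_2(Kr)\rceil,\qquad\operatorname{near}(\mathcal V)=\{i:\operatorname{dist}^2(\mathbf x_i,\mathcal V)\le s+2\eta\}.$$
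Thus $\gamma$ is the number of points that each dimension should account for.

### 3.1 Three Operations on Weights

We build a subspace $\mathcal W$ by successive enlargements. Initially, $\mathcal W$ is spanned by the eigenvectors of $\mathbf X\mathbf X^\top$ with eigenvalue greater than $K\gamma$. Its dimension is at most $n/(K\gamma)\le r$. From then on,
$$\|\mathbf X^\top\mathbf y\|^2\le K\gamma\|\mathbf y\|^2\quad\text{for all }\mathbf y\perp\mathcal W.\tag{5}$$

Let $A$ be the complement of $\operatorname{near}(\mathcal W)$, and let $\mathbf P$ project onto $\mathcal W^\perp$. A *weight vector* is a nonzero $\mathbf w\in[0,1]^n$ supported on $A$. To each weight vector we attach the following objects:

- the threshold $\mu=\max\{2\gamma,|\mathbf w|/r\}$;
- the span $\mathcal V$ of the eigenvectors of $\mathbf P\mathbf X\operatorname{Diag}(\mathbf w)\mathbf X^\top\mathbf P$ with eigenvalue greater than $\mu$;
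- the projections $\mathbf y_i$ of the points $\mathbf x_i$ onto $(\mathcal W+\mathcal V)^\perp$;
- the set $T=A\cap\operatorname{near}(\mathcal W+\mathcal V)$ of newly fitted points.

The matrix above has trace at most $|\mathbf w|$. Therefore
$$\dim\mathcal V\le\min\Bigl\{r,\frac{|\mathbf w|}{2\gamma}\Bigr\},\qquad\sum_iw_i\mathbf y_i\mathbf y_i^\top\preceq\mu\mathbf I.\tag{6}$$

**Definition 3.** *A weight vector is productive if $T\ne\emptyset$ and $|T|\ge\gamma\dim\mathcal V$.*

A productive vector lets us enlarge $\mathcal W$ at an acceptable cost. To find one, we use three operations. Each produces a vector $\mathbf w'$ that is zero outside $A$ and is given for $j\in A$ as follows.

- **Trim:** $w'_j=w_j$ if $j\in T$, and $w'_j=0$ otherwise.
- **Focus at $a\in A$**, used when $|\mathbf w|>2t$: $\ w'_j=w_j\langle\mathbf y_a,\mathbf y_j\rangle^2$.
- **Spread**, used when $|\mathbf w|\le2t$: $\ w'_j=\frac1{2\gamma}\sum_iw_i\langle\mathbf y_i,\mathbf x_j\rangle^2$.

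Focusing and spreading are spectral counterparts of the "hair" and "backbone" steps in [15], [16]. Paying once for the leading eigenvectors follows the treatment of high-degree vertices in [16].

**Proposition 3.** *Each operation gives $\mathbf w'\in[0,1]^n$. Moreover:*

1. *focusing gives $|\mathbf w'|\le|\mathbf w|/r$;*
2. *spreading gives $|\mathbf w'|\le K|\mathbf w|$;*
3. *repeated trimming reaches zero within $L$ steps, unless one of the vectors being trimmed is productive.*

*Proof.* Trimming and focusing do not increase any entry. When $|\mathbf w|>2t$ we have $\mu=|\mathbf w|/r$, so (6) and $\|\mathbf y_a\|\le1$ give the first claim.

When $|\mathbf w|\le2t$ we have $\mu=2\gamma$, so (6) gives $w'_j\le1$ after spreading. By (5),
$$|\mathbf w'|\le\frac1{2\gamma}\sum_iw_i\|\mathbf X^\top\mathbf y_i\|^2\le K|\mathbf w|.$$

If $\mathbf w$ is not productive, trimming gives $|\mathbf w'|\le|T|\le\gamma\dim\mathcal V\le|\mathbf w|/2$. After $L-1$ such steps the total weight is at most $n/2^{L-1}\le2\gamma$. At that point $\mathcal V=\{0\}$ and $T=\emptyset$, so the next trim gives zero. $\square$

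### 3.2 Finding One Block

The *chain* of $\mathbf w$ consists of the nonzero vectors among $\mathbf w^{(0)}=\mathbf w,\mathbf w^{(1)},\dots,\mathbf w^{(L-1)}$, each obtained by trimming the preceding one. The *children* of $\mathbf w$ are the nonzero vectors obtained by applying one permitted focus or spread to a member of its chain. There are at most $Ln$ children.

---
**Algorithm 1** Find one block

**Input:** $\mathbf X,s,\eta,t,r,K$ and a depth $H$. **Initialize** $\mathcal W$ as in Section 3.1.

**while** $|\operatorname{near}(\mathcal W)|<t$ **do**

1. Generate the tree of descendants of $\mathbf 1_A$ to depth $H$. (It is empty if $A=\emptyset$.)
2. If no chain of a node contains a productive vector, report failure.
3. Otherwise choose a productive vector and replace $\mathcal W$ by $\mathcal W+\mathcal V$.

**end while**

**Return** $\mathcal W$.

---

**Theorem 2.** *Put*
$$d_*=\frac{2Ld}{\eta^3},\qquad\theta=\frac{\ln d_*}{\ln r},\qquad g=\frac r{d_*K^\theta}.\tag{7}$$
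*Assume $g\ge2$, and let $q=\lceil\ln(Kr)/\ln g\rceil$ and $H=(q+1)^2$. Then Algorithm 1 runs in time $(Ln)^{O(q^2)}\operatorname{poly}(D)$ and has the following properties.*

1. *Any returned subspace satisfies $\dim\mathcal W\le3r$ and $|\operatorname{near}(\mathcal W)|\ge t$.*
2. *If at least $2t$ points lie within squared distance $s$ of a subspace $\mathcal S$ of dimension at most $d$, the algorithm does not fail.*

*Proof.* Each pass through the loop fits a new point, so there are at most $n+1$ passes. This gives the running time.

The sets $T$ of different passes are disjoint, and those before the last pass contain fewer than $t$ points in total. By Definition 3, these passes add at most $t/\gamma=r$ dimensions. The initialization and the last pass add at most $r$ each. This proves the first property.

For the second, suppose that some pass finds no productive vector. Since $|\operatorname{near}(\mathcal W)|<t$, the set $A$ contains at least $t$ points within squared distance $s$ of $\mathcal S$. By Theorem 1, these points contain a $(\lambda,s+\eta)$-core $J$ with $\lambda=\eta^2t/d$. Note that $0<\theta<1$, because $g\ge2$ forces $d_*<r$. Define the score
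$$\Phi(\mathbf w)=\frac{w(J)}{|\mathbf w|^\theta}.$$

*Every node $\mathbf w$ has a focus child of score at least $\Phi(\mathbf w)$, or a spread child of score at least $g\Phi(\mathbf w)$.* By Proposition 3, $L$ trims remove all the weight of $\mathbf w$. So some trim removes at least $w(J)/L$ of the weight on $J$. Let $\mathbf u$ be the chain member to which that trim is applied, with its objects $\mathcal V$, $T$ and $\mathbf y_i$. For $F=J\setminus T$ we have
$$u(F)\ge w(J)/L,\qquad|\mathbf u|\le|\mathbf w|,\qquad\|\mathbf y_i\|^2>s+2\eta\quad(i\in F).$$

*Case I: $|\mathbf u|>2t$.* The vectors $\mathbf y_i$, $i\in F$, lie within squared distance $s$ of the projection of $\mathcal S$ onto $(\mathcal W+\mathcal V)^\perp$. By Propositions 2 and 3, some focus of $\mathbf u$ satisfies
$$w'(J)\ge\frac{4\eta^2}d\,u(F)\ge\frac{w(J)}{d_*},\qquad|\mathbf w'|\le\frac{|\mathbf w|}r.$$
Since $r^\theta=d_*$, we get $\Phi(\mathbf w')\ge\Phi(\mathbf w)$.

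*Case II: $|\mathbf u|\le2t$.* By Propositions 1 and 3, the spread of $\mathbf u$ satisfies
$$w'(J)\ge\frac1{2\gamma}\sum_{i\in F}u_i\|\mathbf X_J^\top\mathbf y_i\|^2\ge\frac{\eta\lambda}{2\gamma}\,u(F)\ge\frac r{d_*}\,w(J),\qquad|\mathbf w'|\le K|\mathbf w|.$$
Hence $\Phi(\mathbf w')\ge g\Phi(\mathbf w)$.

Following such children gives a path of $H$ steps from the root. We show that no path of this kind can be so long.

First we count the spreads. Apply Proposition 1 to $\mathbf P\mathbf x_i$ for any $i\in J$. This gives $|J|\ge\eta\lambda=\eta^3t/d\ge n/(Kr)$. So the root has score at least $n^{1-\theta}/(Kr)$. Every score is at most $|\mathbf w|^{1-\theta}\le n^{1-\theta}$. Thus the path contains at most $q$ spreads.

Next consider consecutive focus steps. The $j$-th one is applied to a vector whose total weight exceeds $2t$ and is at most $Kt/r^{j-1}$. Hence $r^j<Kr$, and $j\le q$ because $g\le r$.

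The path therefore has at most $q+(q+1)q<H$ steps, a contradiction. $\square$

The proof explains equation (3). Focusing keeps the total weight small without lowering the score, and spreading multiplies the score by at least $g$. The condition $g>1$ is exactly $\ln r\cdot\ln(r/d_*)>\ln K\cdot\ln d_*$.

### 3.3 Subspace Clustering Algorithm

We now extract blocks at increasing noise levels.

---
**Algorithm 2** Block diagonal representation

**Input:** $\mathbf X,k,d,\varepsilon,\delta$. Set $\eta=\delta/5$, $t=\eta n/k$, $K=k/\eta$ and $r=R(k,d)(kd)^\varepsilon$. Take $H$ from Theorem 2, and start with an empty list of subspaces.

**for** $s=\eta,2\eta,\dots,\lfloor1/\eta\rfloor\eta$ **do**

1. Let $U$ be the set of points at squared distance more than $s+2\eta$ from every listed subspace.
2. Run Algorithm 1 on $\mathbf X_U$. If it returns a subspace, append it to the list and go back to step 1.

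**end for**

Divide the list as evenly as possible into $k$ groups, and let $\mathcal V_j$ be the sum of the $j$-th group. **Return** the representation obtained from $\mathcal V_1,\dots,\mathcal V_k$ as described after (2).

---

**Theorem 3.** *For all $\varepsilon,\delta\in(0,1]$ there is a constant $C=C(\varepsilon,\delta)$ with the following property. Given any $\mathbf X$ with columns of norm at most one and any positive integers $k,d$, a deterministic algorithm computes a $(k,d')$-representation $\mathbf Z$ with*
$$d'\le C\,R(k,d)\,(kd)^\varepsilon,\qquad\|\mathbf X-\mathbf X\mathbf Z\|^2\le\mathrm{OPT}_{k,d}(\mathbf X)+\delta n.$$
*Its running time is $C\,n^{O(1/\varepsilon^2)}\operatorname{poly}(D)$.*

*Proof.* If $kd\ge n$, use a balanced partition and $\mathbf Z=\mathbf I$. If $kd$ is below a constant depending on $\varepsilon$ and $\delta$, use the leading $kd$ principal components. In the remaining case, run Algorithm 2.

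*Parameters.* Put $\Lambda=\ln(kd)$, $u=\ln d$ and $x=\ln R(k,d)$. Then $\varepsilon\Lambda\le\ln r=x+\varepsilon\Lambda\le2\Lambda$. For fixed $\varepsilon,\delta$ and $\Lambda\to\infty$, we have $\ln d_*=u+O(\ln\Lambda)$ and $\ln K=\ln k+O(1)$. By (3),
$$\theta\ln K=\frac{x(x-u)+o(\Lambda^2)}{x+\varepsilon\Lambda}\le x-u+o(\Lambda).$$
Consequently $\ln g=\ln r-\ln d_*-\theta\ln K\ge\varepsilon\Lambda-o(\Lambda)$. So for large $kd$, Theorem 2 applies with $q=O(1/\varepsilon)$.

*Rank and time.* Each successful call removes at least $t$ points from $U$, and points never return to $U$. The list therefore has at most $k/\eta$ members. Thus $\dim\mathcal V_j\le3r\lceil1/\eta\rceil$, and there are at most $(k+1)/\eta$ calls. Since $kd<n$, the time bound follows.

*Error.* Let $\mathcal S_1,\dots,\mathcal S_k$ be any subspaces of dimension at most $d$. Put
$$e_i^*=\min_j\operatorname{dist}^2(\mathbf x_i,\mathcal S_j),\qquad e_i=\min_j\operatorname{dist}^2(\mathbf x_i,\mathcal V_j).$$
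Each level $s$ ends with a failure. By Theorem 2, each $\mathcal S_j$ is then within squared distance $s$ of fewer than $2t$ points of $U$. Every point with $e_i>s+2\eta$ belongs to this $U$. Hence
$$\#\{i:e_i>s+2\eta\}\le\#\{i:e_i^*>s\}+2\eta n.\tag{8}$$
With $s$ ranging over the levels, we have $e_i\le3\eta+\eta\,\#\{s:e_i>s+2\eta\}$ and $\eta\,\#\{s:e_i^*>s\}\le e_i^*$. Multiplying (8) by $\eta$ and summing over the levels gives
$$\sum_ie_i\le\sum_ie_i^*+5\eta n.$$
The result follows from (2). $\square$

Inequality (8) holds for all competing families of subspaces at once. The output thus competes with them in the whole distribution of the errors as well as in their sum.

**Corollary 1.** *The error bound of Theorem 3 can be attained in polynomial time with blocks of rank $O(n^{1/4+\varepsilon}d)$.*

*Proof.* We may assume $kd<n$. Put $r_0=\min\{R(k,d),n/k\}\ge d$. Either Theorem 3 or a balanced partition gives rank $O(r_0n^\varepsilon)$. Let $x=\ln r_0$, $y=\ln k$ and $v=\ln(r_0/d)$. By (3), $xv\le(x-v)y$, so $v(x+y)\le xy\le(x+y)^2/4$. Since $x+y\le\ln n$, we obtain $v\le\frac14\ln n$. $\square$

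## 4 OPTIMALITY OF THE EXPONENT

In this section we show that $\varphi(\kappa)$ cannot be lowered for $\kappa\ge2$, subject to an average-case hardness assumption.

### 4.1 The Planted Model

Fix constants $\beta\ge2$ and $0<\xi<1/\beta$, and an integer $h>2\beta$. For large $N$, put
$$n_0=\lceil N^\beta\rceil,\qquad d_0=\lfloor N^{1/\beta}\rfloor,\qquad b=\lceil N^{1-\xi}\rceil.$$
A *background edge* is a uniformly random $h$-subset of $\{1,\dots,N\}$. A *piece* is obtained by choosing a uniformly random set of $d_0$ vertices and then $b$ independent uniformly random $h$-subsets of it.

**Hypothesis 1.** *For all such $\beta,\xi,h$, no randomized polynomial-time test distinguishes the following two randomly ordered lists with advantage bounded away from zero as $N\to\infty$:*

- *(null) $n_0+b$ independent background edges;*
- *(planted) $n_0$ independent background edges and one independent piece.*

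The piece has log-density below that of the background, and $b\ll\sqrt{n_0}$. These parameters lie in the range of the Hypergraph Dense versus Random conjecture [16, Conjecture 1.5]. Hypothesis 1 is a stronger form of that conjecture, because the dense part is random and constant advantage is excluded. Low-degree evidence for the corresponding model with independently included edges is given in [17].

We encode an edge $e$ by the unit vector $\mathbf x_e=h^{-1/2}\mathbf 1_e\in\mathbb R^N$. A related encoding of graph edges is used in [12]. A piece then lies in a subspace of dimension $d_0$. The next proposition says that a subspace can fit many edges only by taking many from some single piece.

**Proposition 4.** *Fix $\omega\in(0,1)$. Let $\zeta\le\omega/8$ be positive, and suppose that $\zeta h$ is an integer with $\xi\zeta h\ge\beta+2$. Generate independent background edges and pieces, with at most $N^{\beta+1}$ edges in all. Call a set of edges thin if it has at most $b$ members, of which at most $a=\lfloor d_0N^{-\xi}\rfloor$ come from any one piece. With probability $1-o(1)$, every thin set $T$ has the following properties.*

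1. *$T$ has a system of distinct representatives.*
2. *If a subspace $\mathcal V$ satisfies $\operatorname{dist}^2(\mathbf x_e,\mathcal V)\le1-\omega/2$ for all $e\in T$, then $|T|\le8\dim(\mathcal V)/\omega$.*

The proof is in the Appendix.

### 4.2 The Lower Bound

**Theorem 4.** *Assume Hypothesis 1, and fix $\kappa\ge2$ and $\varepsilon,\omega\in(0,1)$. No randomized polynomial-time algorithm performs the following task with probability at least $1/2$ on every input. The input is an integer $d$, the number $k=\lceil d^\kappa\rceil$, and a matrix $\mathbf X$ with $n\le d^{\varphi(\kappa)^2}$ unit columns and $\mathrm{OPT}_{k,d}(\mathbf X)\le\omega n$. The output must be a $(k,d')$-representation with*
$$d'\le d^{\varphi(\kappa)-\varepsilon},\qquad\|\mathbf X-\mathbf X\mathbf Z\|^2\le(1-\omega)n.$$

*Proof.* Suppose that such an algorithm exists. We hide the given list among many pieces of our own, so that a good clustering has a constant chance of exposing the unknown piece.

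*Parameters.* Put $\beta=\varphi(\kappa)\ge2$, so that $\kappa=\beta(\beta-1)$, and put $\xi=\varepsilon/(8\beta)$. Choose $\zeta$ and $h$ as in Proposition 4, with $h$ a perfect square so that the data are rational. Let
$$d=\lceil N^{1/\beta+2\xi/\kappa}\rceil\ge d_0,\qquad k=\lceil d^\kappa\rceil,\qquad n=n_0+kb.$$
Then $kb=\Theta(N^{\beta+\xi})$. So $n_0=o(n)$, and $n\le\min\{d^{\beta^2},N^{\beta+1}\}$ for large $N$. Since $\beta/\kappa\le1$,
$$d^{\beta-\varepsilon}=O(N^{1-6\xi}).\tag{9}$$

*The test.* Call the $n_0+b$ given edges the *challenge*. Add $k-1$ independent pieces, put all $n$ edges in random order, and run the algorithm on their encodings. Reject unless it returns a valid output within its time bound.

Otherwise, let $\mathcal V_j$ be the range of $\mathbf X_j\mathbf Z_j$. Call an edge of block $j$ *fitted* if its squared distance to $\mathcal V_j$ is at most $1-\omega/2$. The total error is at most $(1-\omega)n$, so at least $\omega n/2$ edges are fitted. Split the fitted edges of each block, in column order, into as few groups of size at most $b$ as possible. There are at most $k+n/b\le3k$ groups.

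Accept if, in some group, the challenge edges have no system of distinct representatives. This is decided by bipartite matching.

*Null case.* The challenge edges in a group are background edges, so they form a thin set. By Proposition 4, the test accepts with probability $o(1)$.

*Planted case.* There are now $k$ pieces, each lying in a subspace of dimension at most $d$. Hence $\mathrm{OPT}_{k,d}\le n_0\le\omega n$. With probability at least $1/2-o(1)$, the algorithm succeeds and the conclusions of Proposition 4 hold. Consider this event.

Call a piece *heavy* in a group if more than $d_0$ of its edges belong to the group. Let $T_0$ be what remains of a group after its heavy pieces are removed. Keep all background edges of $T_0$, and keep as many edges of each piece as possible, up to $a$. The result is a thin set of size at least $(a/d_0)|T_0|$. Proposition 4 and (9) give
$$|T_0|\le\frac{d_0}a\cdot\frac{8d^{\beta-\varepsilon}}\omega=O(N^{1-5\xi})=o(b).$$
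Summing over the groups, all but $o(n)$ fitted edges belong to pieces that are heavy in some group. Each piece has $b$ edges and $n\ge kb$. So for large $N$, at least $\omega k/3$ pieces are heavy in some group.

The $k$ pieces are exchangeable, and the groups were formed without using the origin of any edge. The challenge piece is therefore heavy in some group with probability at least $\omega/6-o(1)$. In that case the group contains more than $d_0$ challenge edges on $d_0$ vertices, and the test accepts. This contradicts Hypothesis 1. $\square$

We make two remarks.

1. For $\kappa\ge2$, Theorems 3 and 4 describe an abrupt transition. Rank $d^{\varphi(\kappa)+\varepsilon}$ suffices to come within any fixed error per point of the optimum. Under Hypothesis 1, rank $d^{\varphi(\kappa)-\varepsilon}$ does not suffice to capture any fixed fraction of the energy.
2. For $\kappa=2$ the hard instances have $n\le d^4$, so $n^{1/4-\varepsilon}d\le d^{2-4\varepsilon}$. Thus the exponent $1/4$ in Corollary 1 is also optimal under Hypothesis 1.

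## 5 CONCLUSION AND FUTURE WORKS

This paper gives a worst-case guarantee for the direct pursuit of a block diagonal representation. On arbitrary data in the unit ball, $k$ blocks of rank $O(R(k,d)(kd)^\varepsilon)$ can be found in polynomial time that fit as well as the best $k$ blocks of rank $d$, up to a fixed additive error per point. Under Hypothesis 1, the exponent is optimal for $k=d^\kappa$ with $\kappa\ge2$. The guarantee concerns the fit and does not assert recovery of ground-truth labels.

Several questions remain.

1. For $\kappa<2$, Theorem 3 holds but we have no matching lower bound. The parameters that our reduction would need fall outside the range of the Dense versus Random conjecture.
2. The error in Theorem 3 is additive. We do not know whether the same rank allows an exact fit of noise-free data for every $\kappa$.
3. The polynomial running time has a large degree. Each of the three operations needs only an eigendecomposition and matrix products, so it would be interesting to replace the tree search by a practical rule, for instance to initialize the solver of [1].

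## APPENDIX: PROOF OF PROPOSITION 4

*Proof.* We first show that, with probability $1-o(1)$, every thin set $T$ covers at least $(1-\zeta)h|T|$ vertices.

Index the edges by their positions in the generating process, so that thinness is a property of the index set. Generate each piece from a uniformly random injection of $d_0$ slots into the vertices, with each edge choosing $h$ distinct random slots. Fix a thin index set of size $u$. Reveal its $hu$ vertices one at a time, and reveal values of the injections only when they are needed. Call a step a *repeat* if its vertex has appeared earlier.

For an edge of a piece, the next slot has already been used with conditional probability at most $ha/(d_0-h)$. If the slot is new, its vertex is uniform among at least $N-d_0$ possibilities, at most $hb$ of which have appeared. For a background edge, the conditional probability of a repeat is at most $hb/(N-h)$. So for large $N$, each step is a repeat with conditional probability at most $5hN^{-\xi}$.

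The probability of at least $\zeta hu$ repeats is therefore at most $2^{hu}(5hN^{-\xi})^{\zeta hu}$. Since $\xi\zeta h\ge\beta+2$, the union bound over all thin sets is
$$\sum_{u\ge1}\Bigl(N^{\beta+1}\,2^h\,(5h)^{\zeta h}\,N^{-\xi\zeta h}\Bigr)^u=O(1/N).$$

Assume now that every thin set covers the stated number of vertices. Subsets of thin sets are thin. Apply Hall's theorem to $(1-\zeta)h$ copies of each edge of $T$. It gives pairwise disjoint sets $B_e\subseteq e$, $e\in T$, with $|B_e|=(1-\zeta)h\ge1$. This proves the first property.

The vectors $\mathbf v_e=h^{-1/2}\mathbf 1_{B_e}$ are pairwise orthogonal, have norm at most one, and satisfy $\|\mathbf x_e-\mathbf v_e\|=\sqrt\zeta$. Let $\boldsymbol\Pi$ project onto a subspace $\mathcal V$ as in the second property. Then
$$\|\boldsymbol\Pi\mathbf v_e\|\ge\|\boldsymbol\Pi\mathbf x_e\|-\sqrt\zeta\ge\sqrt{\omega/2}-\sqrt{\omega/8}=\sqrt{\omega/8}.$$
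By orthogonality, $\frac\omega8|T|\le\sum_{e\in T}\|\boldsymbol\Pi\mathbf v_e\|^2\le\operatorname{Tr}(\boldsymbol\Pi)=\dim\mathcal V$. $\square$
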